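\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\tilde O}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Scaling laws in superposition: the sample complexity of\\ efficiently learning wide shallow networks}
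\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to learn $f_*(x)=\sum_{q=1}^P a_q\sigma(v_q\cdot x)$, $x\sim\mathcal N(0,I_d)$, in polynomial time. The directions $v_q$ are random, the width $P$ is an arbitrary polynomial in $d$, and $\sigma$ belongs to a class containing ReLU and GELU. For power-law weights $a_q=q^{-\beta}$, $\beta>1/2$, we locate the threshold for learning the $p$-th neuron, $p\gg d$, at $n\approx d^{\lceil\log_d p\rceil}(p+\Delta p^{2\beta})$, where $\Delta$ is the variance of the label noise. A polynomial-time spectral algorithm succeeds above this threshold, and polynomials of degree $d^{c}$ in the labels fail below it. The two bounds agree up to an arbitrarily small power of $d$. The resulting learning curve has infinitely many plateaus. Its overall exponent is $\frac{2\beta-1}{2\beta+1}$ for noisy labels, strictly less than the exponent $\frac{2\beta-1}{2\beta}$ that is known for orthogonal neurons and that exhaustive search still attains. For noiseless labels the exponent is $\frac{2\beta-1}{2}$. For a network with Gaussian weights the threshold is $Pd^{\lceil\log_dP\rceil}$, roughly the square of the width, although there are only $Pd$ parameters.
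\end{abstract}

\section{Introduction}

A common explanation of neural scaling laws \cite{Kap20,Hof22} is that a task consists of many skills of decreasing importance, which are acquired one after another \cite{Mic23}. Ren, Nichani, Wu and Lee \cite{RNWL25} proved a version of this statement in a model with feature learning. Their target is a two-layer network with orthonormal neurons and weights $a_q\asymp q^{-\beta}$. Online SGD recovers the neurons through a sequence of sharp transitions, and with a tuned step size the loss decays as $n^{-(2\beta-1)/(2\beta)}$. The same exponent has since been obtained for Bayes-optimal and spectral estimators \cite{DKLM26a,NB26}, which suggests that it may be universal.

These results concern at most $O(d)$ features in $d$ dimensions, and \cite{RNWL25} requires $P\le d^c$ for a small $c$. If a power law is to continue as the dataset grows, the number of learned features must eventually exceed the dimension. The features are then in \emph{superposition}, a regime that is believed to describe large trained models \cite{Elh22,LLG25}. We ask which scaling law can be achieved there. We consider
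\[
 \textstyle f_*(x)=\sum_{q=1}^P a_q\,\sigma(v_q\cdot x),\qquad x\sim\mathcal N(0,I_d),\qquad v_q\overset{\text{i.i.d.}}{\sim}\mathrm{Unif}(\mathbb S^{d-1}),
\]
where $P$ and the sample size $n$ are arbitrary polynomials in $d$. There are three difficulties.

\begin{itemize}[leftmargin=*]
\item \textbf{Interference ($P\gg d$).} Each neuron is masked by the others. This masking is a sum of terms of the same form as the signal, so lower bounds for a signal in independent noise do not apply.
\item \textbf{Overcomplete decomposition at the threshold.} A sharp result requires decomposing a tensor of order $2\ell$ and effective rank nearly $d^\ell$, for every $\ell$, under nearly the largest tolerable noise. Every strong component must be found, and the weights span polynomially large ratios.
\item \textbf{Vanishing loss.} The target loss is polynomially small. The errors made on the learned neurons must not accumulate, and these neurons must not inflate the variance of later estimates.
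\end{itemize}

\subsection{Our Contributions}

We give an algorithm and a lower bound that meet at every polynomial scale. The lower bound is for low-degree polynomials, a standard model of efficient computation in high-dimensional statistics \cite{SW22,Wei23}. Let $\Delta\in\{0,1\}$ be the variance of the label noise.

\begin{theorem*}[(Informal) scaling law]
Let $\sigma$ be ReLU or GELU and $a_q=q^{-\beta}$ with $\beta>1/2$. Up to arbitrarily small powers of $d$, the following is achieved in polynomial time and cannot be improved by low-degree polynomials.
\begin{enumerate}[(a),leftmargin=*]
\item \textbf{Emergence.} For $p\gg d$, the first $p$ neurons are learned, and the loss reaches $p^{1-2\beta}$, at sample size $n(p)=d^{\lceil\log_dp\rceil}(p+\Delta p^{2\beta})$.
\item \textbf{Scaling law.} The loss lies between $n^{-\chi}$ and $(n/d)^{-\chi}$, where $\chi=\frac{2\beta-1}{2\beta+1}$ if $\Delta=1$ and $\chi=\frac{2\beta-1}{2}$ if $\Delta=0$.
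\end{enumerate}
\end{theorem*}

Exhaustive search achieves $(n/d)^{-(2\beta-1)/(2\beta)}$ in the same model. With noisy labels, the computational constraint therefore changes the exponent of the scaling law, for every $\beta$. The same analysis applies to the usual random network.

\begin{theorem*}[(Informal) sample complexity]
For a random ReLU network with Gaussian weights and width $P=d^\gamma$, where $\gamma>1$ is not an integer, the threshold for efficient learning is $n=d^{\gamma+\lceil\gamma\rceil}$.
\end{theorem*}

Earlier algorithms for networks of such width have polynomial sample complexity without a matching lower bound \cite{ATV21,DDWZ26}. The proofs rest on two ingredients.

\begin{itemize}[leftmargin=*]
\item \emph{Interference acts as Gaussian noise.} For every polynomial of degree $D$, the weak neurons produce at least as large a second moment as Gaussian noise would, with the same covariance divided by $\mathrm{poly}(D)$ (Lemma~\ref{lem:interference}). The inequality holds for arbitrary bounded independent summands and needs no label noise.
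\item \emph{Gluing singular subspaces.} We compute the top singular subspaces of several overlapping flattenings of one moment tensor. Their approximate intersection is spanned by tensor products of arbitrarily high order, which are easy to separate (Lemmas~\ref{lem:glue} and~\ref{lem:energy}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:main} states the results and Section~\ref{sec:ideas} explains the proofs. Appendix~\ref{app:related} discusses related work. Appendices~\ref{app:prelim}--\ref{app:scaling} contain the complete proofs.

\section{Problem Setting and Main Results}\label{sec:main}

\subsection{Setting and Learners}

\paragraph{Target function.} The weights $a_1,\dots,a_P\in[-1,1]$ are deterministic, and the directions $v_q$ are independent and uniform on $\mathbb S^{d-1}$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$ and
\[
 y_i=f_*(x_i)+\sqrt\Delta\,Z_i,\qquad Z_i\sim\mathcal N(0,1),\qquad \Delta\in[0,1].
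\]
The loss is $\Loss(\hat f)=\E_x(\hat f(x)-f_*(x))^2$. Write $\sigma=\sum_j\hs_jh_j$ in the orthonormal Hermite basis.

\begin{assumption}[Link function]\label{ass}
$\sigma$ is Lipschitz, is not affine, and is the sum of an even function and a linear function.
\end{assumption}

We assume this throughout. It implies that $\hs_j=0$ for odd $j\ge3$ and that $\hs_j\ne0$ for infinitely many even $j$. ReLU, leaky ReLU, the absolute value and GELU satisfy the assumption, and have $\hs_{2j}\neq0$ for all $j\ge1$.

We take $d\to\infty$ with $n$ and $P$ at most a fixed power of $d$. The weight threshold $\theta\in(0,1]$ used below is at least a fixed negative power of $d$. Constants may depend on these powers, on $\sigma$ and on the other fixed parameters. The notation $\tO$ hides powers of $\log d$.

\paragraph{Polynomial-time learners.} We use real arithmetic with the usual matrix decompositions, and assume that $\sigma$, its Hermite coefficients and the radial function $\bar\sigma(x)=\E_v\sigma(v\cdot x)$ can be evaluated. The algorithm is given the scalar parameters of Theorem~\ref{thm:upper} and the number $\sum_qa_q$, which it uses only to subtract the prior mean $(\sum_qa_q)\bar\sigma$ from the labels.

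\paragraph{Low-degree learners.} A learner has \emph{degree $D$} if $\hat f(x)$ is a polynomial of degree at most $D$ in $y_1,\dots,y_n$. Its coefficients may be arbitrary measurable functions of $x$, of $x_1,\dots,x_n$, of all the weights, of independent randomness, and of any directions that are revealed to it.

\begin{remark*}
This class contains kernel ridge regression with any kernel. For $D=d^c$ it contains polynomially many power iterations on empirical moment matrices. It also contains $c'\log d$ steps of gradient descent on the squared loss for a student of any width whose output has bounded degree in its parameters. It does not contain polynomially many steps of SGD. As usual, a low-degree lower bound is evidence of hardness and not a proof against all efficient algorithms; lattice methods evade such bounds in some noiseless problems \cite{ZSWB22}. Our algorithm is spectral, and we do not claim that it is itself a low-degree polynomial.
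\end{remark*}

\subsection{Complexity of Efficient Learning}

The two main theorems apply to general weights. In both, $\theta$ separates strong from weak neurons, and $p$ plays the role of the number of neurons at scale $\theta$.

\begin{theorem}[Algorithm]\label{thm:upper}
Fix an integer $\ell\ge2$ with $\hs_{2\ell}\ne0$, and $\eps\in(0,1)$. Suppose that
\begin{equation}\label{eq:effwidth}
 \textstyle\sum_q\min(a_q^2,\theta^2)\le p\theta^2,\qquad d^{\ell-1}\le p\le d^{\ell-\eps},
\end{equation}
and that $n\ge d^{\ell+\eps}(p+\Delta/\theta^2)$. There is a polynomial-time algorithm that, with probability $1-o(1)$, outputs the following.
\begin{enumerate}[(a),leftmargin=*]
\item \textbf{(Features).} A list of at most $d^\ell$ unit vectors which, for every $q$ with $|a_q|\ge\theta$, contains a vector within $O(d^{-1/2})$ of $\pm v_q$.
\item \textbf{(Loss).} A predictor with $\Loss(\hat f)=\tO(p\theta^2)$.
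\end{enumerate}
\end{theorem}

Call the weights \emph{$(p,\theta)$-spread} if every subinterval of $[0,\theta]$ of length $t\theta$, with $t\ge d^{-1/10}$, contains at least $tp$ of them.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix an integer $\ell\ge2$ and $\eps\in(0,1)$. Let $L_\theta=\sum_{q:|a_q|\le\theta}a_q^2$. Suppose that the weights are $(p,\theta)$-spread and that
\[
 p\ge d^{\ell-1+\eps},\qquad L_\theta\le d^\ell\theta^2,\qquad n\le d^{\ell-\eps}(p+\Delta/\theta^2).
\]
Then every learner of degree $D\le d^{\eps/(30\ell)}$, even if it is given all $v_q$ with $|a_q|>\theta$, satisfies
\[
 \E\,\Loss(\hat f)\ \ge\ \Big(\sum_{j\ge2\ell}\hs_j^2-o(1)\Big)L_\theta .
\]
\end{theorem}

The right-hand side is the entire energy of the weak neurons in Hermite degrees $2\ell$ and above. Since the strong neurons are revealed, the learner may subtract them exactly, so the bound does not come from any difficulty in representing them. Up to the factors $d^{\pm\eps}$, both theorems place the threshold at $n=d^\ell(p+\Delta/\theta^2)$ when $d^{\ell-1}\ll p\ll d^\ell$.

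\begin{corollary}[Random networks]\label{cor:flat}
Let $P=\lfloor d^\gamma\rfloor$ with $\gamma>1$ not an integer, let $\ell=\lceil\gamma\rceil$, and assume $\hs_{2\ell}\ne0$. Let the $a_q$ be independent $\mathcal N(0,1/P)$ variables, and let $n=\lfloor d^\alpha\rfloor$. If $\alpha>\gamma+\ell$, a polynomial-time algorithm has loss $o(1)$ with probability $1-o(1)$. If $\alpha<\gamma+\ell$, there is $c>0$ such that every learner of degree $d^c$ has expected loss at least $\sum_{j\ge2\ell}\hs_j^2-o(1)$.
\end{corollary}

\subsection{Neural Scaling Laws}

\begin{theorem}[Scaling law in superposition]\label{thm:scaling}
Assume $\hs_{2j}\ne0$ for all $j\ge2$. Let $a_q=q^{-\beta}$ with $\beta>1/2$, and let $\Delta\in\{0,1\}$. Put $b=1$ if $\Delta=0$ and $b=2\beta$ if $\Delta=1$. Let $n=\lfloor d^\alpha\rfloor$ with $\alpha>2+b$, let $n\le P\le d^{O(1)}$, and define
\[
 \gamma_*=\sup\{\gamma>0:\ \lceil\gamma\rceil+b\gamma\le\alpha\}.
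\]
For every $\delta>0$ the following hold for large $d$.
\begin{enumerate}[(a),leftmargin=*]
\item With probability $1-o(1)$, a polynomial-time algorithm recovers $\pm v_q$ to accuracy $O(d^{-1/2})$ for all $q\le d^{\gamma_*-\delta}$, and has loss at most $d^{-(2\beta-1)\gamma_*+\delta}$.
\item There is $c>0$ such that every learner of degree $d^c$, even if it is given $v_q$ for all $q\le d^{\gamma_*}$, has expected loss at least $d^{-(2\beta-1)\gamma_*-\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark*}\leavevmode
\begin{itemize}[leftmargin=*]
\item The condition $\alpha>2+b$ is equivalent to $\gamma_*>1$, that is, more than $d$ features are learned. The condition $P\ge n$ ensures that the supply of features is not exhausted.
\item For each integer $\ell\ge2$,
\[
 \gamma_*=\begin{cases}(\alpha-\ell)/b,&\ell+b(\ell-1)\le\alpha\le\ell+b\ell,\\ \ell,&\ell+b\ell\le\alpha\le\ell+1+b\ell.\end{cases}
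\]
Learning stalls each time $d^\ell$ features have been found, and resumes when the sample size has grown by a factor $d$. With noisy labels the exponent between plateaus is the familiar $\frac{2\beta-1}{2\beta}$. The plateaus lower the overall exponent, since $\frac{\alpha-1}{1+b}\le\gamma_*\le\frac{\alpha}{1+b}$.
\item Least squares by exhaustive search has loss $\tO\big((n/d)^{-(2\beta-1)/(2\beta)}\big)$ here, and needs only $\tO(Pd)$ samples in Corollary~\ref{cor:flat} (Proposition~\ref{prop:ls}). So for noisy labels the lower bound reflects a limit of computation and not a lack of information.
\item The labels in \cite{RNWL25} are noiseless. When $\beta<1$ we have $\frac{2\beta-1}{2}<\frac{2\beta-1}{2\beta}$, so even without noise no low-degree learner can keep the exponent found there.
\end{itemize}
\end{remark*}

\section{Overview of Proof Ideas}\label{sec:ideas}

This section is informal.

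\subsection{Where the Threshold Comes From}

The degree-$2\ell$ Hermite component of $f_*$ is proportional to $\sum_qa_qv_q^{\otimes2\ell}$. View it as a $d^\ell\times d^\ell$ matrix and ignore its partial traces. Two sources of noise can hide the $p$-th neuron. The weaker neurons contribute about $a_p\sqrt{p/d^\ell}$ in operator norm. Sampling contributes about $\sqrt{d^\ell V/n}$, where $V=\Delta+pa_p^2$ is the label variance left after subtracting the stronger neurons. The first term decreases with $\ell$ and the second increases. Both are below $a_p$ when $d^\ell\gg p$ and $n\gg d^\ell V/a_p^2$. The smallest admissible $\ell$ gives $n(p)$.

\subsection{The Algorithm}

We split the coordinates into a large constant number of blocks and let $u_q^j$ be the normalized $j$-th block of $v_q$. For each window of $\ell$ consecutive blocks, a singular value decomposition gives a subspace that contains $u_q^j\otimes\dots\otimes u_q^{j+\ell-1}$ for all strong $q$. We show that a tensor which is consistent with every window is close to a combination of the full products $\Phi_q=\bigotimes_ju_q^j$. This raises the order of the tensors at no cost in samples. We then extract the $\Phi_q$ one at a time by the spectral truncation and random contraction of \cite{SS17,HSS19}.

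Given a rough estimate of one neuron, a Hermite polynomial of very high degree isolates it and refines it cheaply. We repeat the procedure for thresholds that decrease geometrically. The previous predictor is used only to reduce variance, so errors do not pass from one round to the next.

\subsection{The Lower Bound}

Let $g$ be a polynomial of degree $D$ in the labels, and expand it in the Hoeffding decomposition of the independent weak neurons. The component indexed by $q_1,\dots,q_r$ is obtained by evaluating one fixed polynomial at $(a_{q_1},\dots,a_{q_r})$. Because the weights fill the interval $[0,\theta]$, Markov's inequality for polynomials bounds the multilinear coefficient of this polynomial by its values at the weights. These multilinear coefficients are exactly the terms that would appear for Gaussian noise.

The problem is then to estimate one neuron in Gaussian noise whose covariance is the kernel matrix of the network. This noise is large on the few low-degree spherical harmonics, and at least a multiple of the identity on the rest. A computation with generating functions treats the two parts together.

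\section{Conclusion}

We determined the sample complexity of learning wide random two-layer networks, in the sense that a polynomial-time algorithm meets a low-degree lower bound at every polynomial scale beyond $d$ features. In superposition the learning curve acquires plateaus, and with noisy labels its exponent falls below the statistical one.

Three questions remain. Can gradient training, perhaps of a deeper student, attain this law? For activations with odd Hermite coefficients, is the threshold given by the same formula with half-integer $\ell$ allowed? Can the lower bound be extended to long runs of SGD, or derived by reduction from a standard hardness assumption?

\begin{thebibliography}{DKLM26b}\small
\bibitem[ATV21]{ATV21} P.~Awasthi, A.~Tang, A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
\bibitem[Bec92]{Bec92} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.
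\bibitem[BEVW25]{BEVW25} G.~Ben Arous, M.~Erdogdu, N.~M.~Vural, D.~Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.
\bibitem[DDWZ26]{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem[DKLM26a]{DKLM26a} L.~Defilippis, F.~Krzakala, B.~Loureiro, A.~Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.
\bibitem[DKLM26b]{DKLM26b} L.~Defilippis, F.~Krzakala, B.~Loureiro, A.~Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
\bibitem[Elh22]{Elh22} N.~Elhage et al. Toy models of superposition. 2022.
\bibitem[GMMM21]{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.
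\bibitem[Hof22]{Hof22} J.~Hoffmann et al. Training compute-optimal large language models. 2022.
\bibitem[HSS19]{HSS19} S.~Hopkins, T.~Schramm, J.~Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.
\bibitem[Kap20]{Kap20} J.~Kaplan et al. Scaling laws for neural language models. 2020.
\bibitem[LLG25]{LLG25} Y.~Liu, Z.~Liu, J.~Gore. Superposition yields robust neural scaling. NeurIPS, 2025.
\bibitem[Mic23]{Mic23} E.~Michaud, Z.~Liu, U.~Girit, M.~Tegmark. The quantization model of neural scaling. NeurIPS, 2023.
\bibitem[MM19]{MM19} M.~Mondelli, A.~Montanari. On the connection between learning two-layer neural networks and tensor decomposition. AISTATS, 2019.
\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
\bibitem[NB26]{NB26} M.-T.~Nguyen, J.~Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.
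\bibitem[OSSW24]{OSSW24} K.~Oko, Y.~Song, T.~Suzuki, D.~Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.
\bibitem[RNWL25]{RNWL25} Y.~Ren, E.~Nichani, D.~Wu, J.~D.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
\bibitem[SS17]{SS17} T.~Schramm, D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
\bibitem[SW22]{SW22} T.~Schramm, A.~Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.
\bibitem[TD26]{TD26} Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
\bibitem[Ver12]{Ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
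\bibitem[Wei23]{Wei23} A.~Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC, 2023.
\bibitem[ZSWB22]{ZSWB22} I.~Zadik, M.~J.~Song, A.~Wein, J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
\end{thebibliography}

\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Theory of scaling laws.} The power-law teacher is taken from \cite{RNWL25}, with random in place of orthonormal directions; quadratic activations are treated in \cite{BEVW25}. Optimal rates for a number of orthogonal features that does not grow with $d$ are proved in \cite{DKLM26a}. That work and \cite{DKLM26b} also find slower algorithmic rates when the second Hermite coefficient vanishes. The gap in the present paper has a different cause and is present for ReLU. A cavity calculation for width proportional to $d$ appears in \cite{NB26}, where the unlearned neurons are heuristically replaced by Gaussian noise. Lemma~\ref{lem:interference} is a rigorous one-sided form of that idea for polynomials. A staircase at integer powers of $d$ is known for kernel methods \cite{GMMM21}. There each step adds one polynomial degree, and the loss stays of constant order for polynomial $n$.

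\paragraph{Learning shallow networks.} Moment tensors were used in \cite{ATV21} to learn ReLU networks of polynomial width, and \cite{DDWZ26} learns positive combinations of ReLUs in fully polynomial time. Statistical query lower bounds for additive models appear in \cite{OSSW24}. For certain polynomial activations, \cite{MM19} derives hardness from the conjectured hardness of tensor decomposition.

\paragraph{Overcomplete tensors.} Wein \cite{Wei23} proved that rank $d^{k/2}$ is the low-degree threshold for a single random tensor of order $k$; see \cite{MSS16,TD26} for sum-of-squares algorithms. Our learner has noisy access to all orders at once, so the question becomes one of sample size. Like \cite{Wei23}, we expand in the underlying independent variables. The ratio of generating functions in Appendix~\ref{app:lower} is a form of the cumulant bound of \cite{SW22}. The plan of lifting, truncating and rounding is due to \cite{HSS19}, who recover most components of a fourth-order tensor. Lemma~\ref{lem:round} adapts the rounding of \cite{MSS16,SS17}.

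\section{Preliminaries}\label{app:prelim}

We write ``w.o.p.'' for ``with probability $1-d^{-\omega(1)}$''. The norm $\|\cdot\|$ is the operator norm for matrices and the $L^2$ norm for functions, and $|\cdot|$ is the Euclidean norm of a vector or tensor. Put
\[
 \textstyle\rho_v(x)=\sigma(v\cdot x)-\bar\sigma(x),\qquad f=\sum_qa_q\rho_{v_q}.
\]
The difference $f_*-f=(\sum_qa_q)\bar\sigma$ is known to every learner, so from now on the target is $f$. The functions $\rho_{v_q}$ are independent, centered and bounded in $L^2$. By the bounded differences inequality, for any deterministic set $I$,
\begin{equation}\label{eq:tail}
 \textstyle\|\sum_{q\in I}a_q\rho_{v_q}\|^2=\tO(\sum_{q\in I}a_q^2)\quad\text{w.o.p.}
\end{equation}
We use the following standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Hypercontractivity.} A polynomial $\psi$ of degree $j$ in a standard Gaussian vector, or in a uniform point of a sphere \cite{Bec92}, satisfies $\|\psi\|_{L^r}\le(r-1)^{j/2}\|\psi\|$ for $r\ge2$.

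\item \emph{Matrix concentration} \cite{Tro15}. Let $X_i$ be independent matrices of size $d^{O(1)}$ with $\|X_i\|\le R$, and let $w=\max(\|\sum\E X_iX_i^\top\|,\|\sum\E X_i^\top X_i\|)$. If they are centered, then $\|\sum X_i\|=\tO(\sqrt w+R)$ w.o.p. If they are positive semidefinite, then $\|\sum X_i\|=\tO(\|\sum\E X_i\|+R)$ w.o.p. If they are deterministic and the $g_i$ are independent standard Gaussians, then $\E\|\sum g_iX_i\|\le C\sqrt{w\log d}$.

\item \emph{Gram matrices} \cite[Theorem 5.62]{Ver12}. Let $u_1,\dots,u_h\in\R^m$, $h\le m$, be independent unit vectors with $\E u_iu_i^\top=I/m$. Their Gram matrix $G$ satisfies $\E\|G-I\|\le C(\log h\cdot\E\max_i\sum_{j\ne i}\ip{u_i}{u_j}^2)^{1/2}$.

\item \emph{Spherical harmonics} (see \cite{GMMM21}). Let $B_j$ be the dimension of the harmonics of degree $j$, so $B_j=O(d^j)$ for fixed $j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. For unit $w,w'$ we have $B_j\E_vQ_j(v\cdot w)Q_i(v\cdot w')=\delta_{ij}Q_j(w\cdot w')$. In the expansion
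\[
 \textstyle\sigma(v\cdot x)=\sum_j\lambda_j(|x|)\sqrt{B_j}\,Q_j(v\cdot x/|x|),
\]
we have $\lambda_j(r)\to\hs_j$ for fixed $j$ as $d\to\infty$ and $r/\sqrt d\to1$.
\end{enumerate}
Laplace's formula states that $Q_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The squared modulus of the base is at most $\min(1,t^2+U^2)$. Hence, for fixed $k$,
\begin{equation}\label{eq:gegen}
 |Q_j(t)|\le C_k(t^2+1/d)^{k}\qquad\text{for all }j\ge2k .
\end{equation}

\section{Analysis of the Algorithm}\label{app:upper}

In this section we prove Theorem~\ref{thm:upper}. Throughout, $\kappa=d^{-\eps/4}$.

\subsection{Moment Estimates and Reduction to One Round}

An \emph{$m$-test} is a matrix $\Psi(x)$ of polynomials of bounded degree, with at most $m\le d^{O(1)}$ rows and columns, such that $\E\ip{\Psi}{W}^2\le C\|W\|_F^2$ for all $W$.

\begin{lemma}\label{lem:moments}
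Let $(x_i,r_i)$ be $N\le d^{O(1)}$ independent copies of $(x,r)$, where $x\sim\mathcal N(0,I_d)$ and $\E r^2\le V$. Let $\bar r_i$ be $r_i$ clipped to $[-B,B]$, with $B=\sqrt{VN/m}$. For every $m$-test $\Psi$, w.o.p.,
\[
 \textstyle\big\|\frac1N\sum_i\bar r_i\Psi(x_i)-\E[r\Psi]\big\|=\tO\big(\sqrt{mV/N}\big).
\]
\end{lemma}
\begin{proof}
Let $\psi$ be a polynomial of bounded degree with $\|\psi\|\le C$. By (F1) there is $\Lambda=\tO(1)$ with $\E[\psi^2;|\psi|>\Lambda]=d^{-\omega(1)}$. Splitting on the event $|\psi|>\Lambda$ gives
\[
 \E|r-\bar r||\psi|\le\Lambda V/B+\sqrt V d^{-\omega(1)},\qquad \E\,\bar r^2\psi^2\le\Lambda^2V+B^2d^{-\omega(1)}.
\]
Apply these bounds to $\psi=u^\top\Psi u'$ for unit $u,u'$. The bias is $\tO(V/B)$ in operator norm. Summing over an orthonormal basis of $u$ or of $u'$ shows that the variance parameter of one sample is $\tO(mV)$. By (F1), $\|\Psi\|_F=\tO(m)$ w.o.p., and truncating to this event changes the mean by $Bd^{-\omega(1)}$. By (F2) the total error is $\tO(V/B+\sqrt{mV/N}+Bm/N)$, and the three terms are equal.
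\end{proof}

\begin{proposition}[One round]\label{prop:round}
Assume \eqref{eq:effwidth}. Suppose that we may submit three successive lists of polynomially many tests, and that for each $m$-test $\Psi$ we receive $\E[f\Psi]$ with operator norm error at most
\begin{equation}\label{eq:oracle}
 \theta\kappa\sqrt{m/d^\ell}.
\end{equation}
Then, with probability $1-O(\log^{-2}d)$, we can compute in polynomial time a list as in Theorem~\ref{thm:upper}(a) and a function $\hat f$, with explicit Hermite coefficients, such that $\|\hat f-f\|^2=\tO(p\theta^2)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $T=O(\log d)$ with $2^T\theta\in[1,2)$, and let $\theta_t=2^{T-t}\theta$ for $0\le t\le T$. Condition \eqref{eq:effwidth} holds for every $\theta_t$ with the same $p$, because $\sum_q\min(a_q^2/\theta^2,1)$ is nonincreasing in $\theta$. Split the sample into $3(T+1)$ equal batches and set $\hat f_{-1}=0$. Round $t$ applies Proposition~\ref{prop:round} with threshold $\theta_t$ and outputs $\hat f_t$.

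At the start of round $t$ we have $\|f-\hat f_{t-1}\|^2=\tO(p\theta_t^2)$. This follows from \eqref{eq:tail} if $t=0$, and from the previous round otherwise. So $r=y-\hat f_{t-1}(x)$ satisfies $\E r^2\le V:=\Delta+d^{\eps/4}p\theta_t^2$. Write
\[
 \E[f\Psi]=\E[r\Psi]+\E[\hat f_{t-1}\Psi].
\]
Compute the second term exactly, and estimate the first by Lemma~\ref{lem:moments}, using a fresh batch for each list. The error is $\tO(\sqrt{mV/n})=\tO(\theta_td^{-3\eps/8}\sqrt{m/d^\ell})$, which is within \eqref{eq:oracle} for large $d$. A union bound over the rounds finishes the proof.
\end{proof}

The rest of this section proves Proposition~\ref{prop:round}.

\subsection{Gluing the Singular Subspaces}

Let $H=\{q:|a_q|\ge\theta\kappa\}$ and $h=|H|$. By \eqref{eq:effwidth},
\[
 h\le p/\kappa^2\le d^\ell\kappa^2 .
\]
Put $\mu=d^{-\eps/40}$, and fix a multiple $s\ge3\ell$ of $3$ with $\mu^{s/3}\le d^{-2\ell-1}$. Choose $s$ disjoint blocks of $d_0=\lfloor d/s\rfloor$ coordinates. Write the $j$-th block of $v_q$ as $r_q^ju_q^j$ with $r_q^j\ge0$ and $|u_q^j|=1$. The $u_q^j$ are independent, uniform on $\mathbb S^{d_0-1}$, and independent of the radii. W.o.p., for all $j$ and all $q\ne q'$ in $[P]$,
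\[
 \sqrt s\,r_q^j=1+o(1),\qquad|\ip{u_q^j}{u_{q'}^j}|=\tO(d^{-1/2}),\qquad|v_q\cdot v_{q'}|=\tO(d^{-1/2}).
\]
For $S\subset[s]$ let $u_q^S=\bigotimes_{j\in S}u_q^j$, and let $\Phi_q=u_q^{[s]}$. Let $U_S$ be the matrix with columns $u_q^S$, $q\in H$, and let $P_S=U_SU_S^\top$. An operator on the blocks in $S$ is extended to the other blocks by the identity. A \emph{window} is a set of $\ell$ consecutive blocks.

\begin{lemma}[Gluing]\label{lem:glue}
With probability $1-O(\log^{-2}d)$ the following hold.
\begin{enumerate}[(a),leftmargin=*]
\item $\|U_S^\top U_S-I\|=\tO(\kappa)$ whenever $|S|\ge\ell$.
\item For $\ell\le j<s$, let $S=\{1,\dots,j\}$ and let $S'$ be the window ending at $j+1$. Then $\|P_{S'}P_S-P_{S\cup S'}\|=\tO(\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F3), the norm in (a) has expectation $\tO(\sqrt{h/d^\ell})=\tO(\kappa)$. Markov's inequality gives (a).

For (b), let $A=S\setminus S'$, which is nonempty, and $W=S\cap S'$, which has $\ell-1$ blocks. Let $(e_q)$ be the standard basis of $\R^H$. We have $P_{S'}P_S=(I_A\otimes U_{S'})\,X\,(U_S\otimes I_{j+1})^\top$, where
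\[
 X=(I_A\otimes U_{S'})^\top(U_S\otimes I_{j+1})=\sum_{q,q'\in H}\ip{u_{q'}^W}{u_q^W}\,(u_q^A\otimes e_{q'})(e_q\otimes u_{q'}^{j+1})^\top .
\]
The terms with $q=q'$ contribute exactly $P_{S\cup S'}$. By (a), it remains to show that the sum $X_0$ of the other terms has norm $\tO(\kappa)$.

Let $N_q$ be fixed positive semidefinite matrices, and let $u_q\in\R^m$ be independent unit vectors with $\E u_qu_q^\top=I/m$. By (F2), w.o.p.,
\begin{equation}\label{eq:chernoff}
 \textstyle\|\sum_qu_qu_q^\top\otimes N_q\|=\tO\big(\|\sum_qN_q\|/m+\max_q\|N_q\|\big).
\end{equation}
Taking $N_q=1$ gives $\|U_W\|^2=\tO(d\kappa^2)$ and $\|U_{\{j+1\}}\|^2=\tO(d^{\ell-1}\kappa^2)$. Let $G=U_W^\top U_W-I$, with columns $G_q$. Its squared entries are $\tO(d^{1-\ell})$, and both $\|G\|$ and $|G_q|^2$ are $\tO(d\kappa^2)$. Put $Y_q=\sum_{q'}G_{q'q}\,e_{q'}(u_{q'}^{j+1})^\top$. Then
\[
 \textstyle X_0X_0^\top=\sum_qu_q^A(u_q^A)^\top\otimes Y_qY_q^\top,\qquad\|Y_q\|^2\le\tO(d^{1-\ell})\|U_{\{j+1\}}\|^2=\tO(\kappa^2).
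\]
The matrix $\sum_qY_qY_q^\top$ is the Gram matrix of the vectors $u_{q'}^{j+1}\otimes G_{q'}$. Condition on the blocks in $W$ and apply \eqref{eq:chernoff} with $N_{q'}=G_{q'}G_{q'}^\top$. This gives
\[
 \textstyle\|\sum_qY_qY_q^\top\|=\tO(\|G\|^2/d+\max_q|G_q|^2)=\tO(d\kappa^2).
\]
Now condition on the blocks in $S'$ and apply \eqref{eq:chernoff} to the $u_q^A$. We obtain $\|X_0\|^2=\tO(\kappa^2)$.
\end{proof}

For each window $S$, choose a disjoint set $S^\circ$ of $\ell$ blocks. Let $x^S$ be the tensor product of the blocks of $x$ in $S$. The entries of $x^S(x^{S^\circ})^\top$ are distinct multilinear monomials, so this matrix is a $d^\ell$-test and is orthogonal to $\bar\sigma$. Dividing its correlation with $f$ by $s^{-\ell}\sqrt{(2\ell)!}\,\hs_{2\ell}$ gives
\[
 \textstyle\sum_qb_q\,u_q^S(u_q^{S^\circ})^\top,\qquad b_q=a_q\prod_{j\in S\cup S^\circ}\sqrt s\,r_q^j=(1+o(1))a_q .
\]
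Let $\hat M_S$ be the estimate of this matrix. Its error is $O(\theta\kappa)$ by \eqref{eq:oracle}. Given the radii, the terms with $q\notin H$ are independent and centered, have norm $O(\theta\kappa)$, and have variance parameter $O(p\theta^2/d^\ell)=O(\theta^2\kappa^4)$. By (F2), w.o.p.,
\begin{equation}\label{eq:flat}
 \hat M_S=M_S+E_S,\qquad M_S=U_S\,\mathrm{diag}(b_q)_{q\in H}\,U_{S^\circ}^\top,\qquad\|E_S\|=\tO(\theta\kappa).
\end{equation}
Let $\Pi_S$ project onto the left singular vectors of $\hat M_S$ with singular value at least $\theta\sqrt\kappa$. Define the quadratic form
\[
 \cE(z)=\sum_{\text{windows }S}|(I-\Pi_S)z|^2,\qquad z\in(\R^{d_0})^{\otimes s}.
\]

\begin{lemma}\label{lem:energy}
On the events above:
\begin{enumerate}[(a),leftmargin=*]
\item If $|a_q|\ge\theta$, then $\cE(\Phi_q)=O(\kappa)$.
\item Every unit $z$ satisfies $|z-\sum_{q\in H}\ip{z}{\Phi_q}\Phi_q|\le C\sqrt{\cE(z)}+\tO(\sqrt\kappa)$.
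\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:glue}(a) there is $w$ with $|w|\le2$ and $U_{S^\circ}^\top w=e_q$. Then $b_qu_q^S=(\hat M_S-E_S)w$. Since $\|(I-\Pi_S)\hat M_S\|\le\theta\sqrt\kappa$, we get $|(I-\Pi_S)u_q^S|=O(\sqrt\kappa)$.

(b) Write $\Pi_S=\hat M_SR$ with $\|R\|\le(\theta\sqrt\kappa)^{-1}$. By \eqref{eq:flat}, $\|\Pi_S-M_SR\|=\tO(\sqrt\kappa)$. The range of $M_SR$ lies in that of $U_S$, on which $I-P_S$ has norm $\tO(\kappa)$. Hence $\|(I-P_S)\Pi_S\|=\tO(\sqrt\kappa)$, and for every window $S$,
\[
 |z-P_Sz|\le C\sqrt{\cE(z)}+\tO(\sqrt\kappa).
\]
For $S,S'$ as in Lemma~\ref{lem:glue}(b), we have $|z-P_{S\cup S'}z|\le|z-P_{S'}z|+2|z-P_Sz|+\tO(\kappa)$. Induction on $j$ gives the claimed bound for $|z-P_{[s]}z|$.
\end{proof}

\subsection{Extracting the Neurons}

\begin{lemma}[Rounding]\label{lem:round}
For $i=1,2,3$, let $(\omega_q^i)_{q\in H}$ be an orthonormal family in $\R^m$, with $m\le d^{O(1)}$. Suppose that $|z-\sum_qc_q\,\omega_q^1\otimes\omega_q^2\otimes\omega_q^3|\le\delta\le d^{-\Omega(1)}$, where $|c_q|\le1$. Let $R\subset H$ satisfy $\sum_{q\in R}c_q^2\ge1/2$. Given only $z$, a polynomial-time algorithm outputs a list of triples of unit vectors. W.o.p., one triple is within $\tO(\delta)$ of $(\pm\omega_q^1,\pm\omega_q^2,\pm\omega_q^3)$ for some $q\in R$.
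\end{lemma}
\begin{proof}
The coefficients with $|c_q|<1/(2\sqrt m)$ have total squared mass at most $1/4$. So there is a power of two $t\in[1/(4\sqrt m),1]$ such that $R_t=\{q\in R:|c_q|\ge t\}$ satisfies $t^2|R_t|\ge c/\log d$. The algorithm tries every such $t$.

Flatten $z/t$ with mode $1$ against the others, and clip its singular values at $1$. Then do the same for mode $2$, and call the result $T$. Clipping multiplies one mode by a contraction, so both flattenings of $T$ have norm at most $1$. Clipping is also the Euclidean projection onto a convex set, so it does not increase distances. On $\sum_q(c_q/t)\,\omega_q^1\otimes\omega_q^2\otimes\omega_q^3$ it clips the coefficients to $[-1,1]$. Therefore
\[
 \textstyle T=\sum_qc_q'\,\omega_q^1\otimes\omega_q^2\otimes\omega_q^3+E,\qquad|E|\le\delta/t,\qquad|c_q'|=1\text{ for }q\in R_t .
\]
By Bessel's inequality and averaging over $R_t$, some $q\in R_t$ has
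\[
 |E(\omega_q^1,\cdot,\cdot)|^2+|E(\cdot,\omega_q^2,\cdot)|^2+|E(\cdot,\cdot,\omega_q^3)|^2\le\frac{3\delta^2}{t^2|R_t|}=:\delta_1^2,\qquad\delta_1=\tO(\delta).
\]
Fix this $q$ and drop the subscript. Let $T_\perp$ be $T$ projected orthogonally to $\omega^i$ in each mode $i$. Then
\begin{equation}\label{eq:split}
 T=\pm\,\omega^1\otimes\omega^2\otimes\omega^3+T_\perp+E',\qquad|E'|\le\delta_1,
\end{equation}
and the two flattenings of $T_\perp$ have norm at most $1$.

Draw $g\sim\mathcal N(0,I_m)$ and write $g=g_0\omega^3+g_\perp$. By (F2), the matrix $(T_\perp+E')(\cdot,\cdot,g_\perp)$ has norm at most $C\sqrt{\log d}$ with probability at least $1/2$. Independently, $|g_0|\ge100C\sqrt{\log d}$ with probability $d^{-O(1)}$. On these events $T(\cdot,\cdot,g)/g_0$ is within $1/50$ of $\pm\omega^1(\omega^2)^\top$ in operator norm. Its top singular vectors $w^1,w^2$ then make angles of tangent at most $1/4$ with $\pm\omega^1,\pm\omega^2$.

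Suppose that unit vectors in two of the modes have tangents at most $\tau\le1/4$. By \eqref{eq:split}, contracting $T$ with them gives a vector in the third mode with tangent at most $\tau^2+C\delta_1$. Define $w^3$ in this way, and then update all three vectors simultaneously $\lceil\log d\rceil$ times. The tangents become $O(\delta_1)+d^{-\omega(1)}$, which is $\tO(\delta)$ for the polynomially small $\delta$ considered here. Polynomially many independent draws of $g$ give success w.o.p.
\end{proof}

We group the $s$ blocks into three equal parts and regard elements of $(\R^{d_0})^{\otimes s}$ as tensors of order three. On each part, the Gram matrix of the factors of the $\Phi_q$, $q\in H$, is within $h\mu^{s/3}\le d^{-\ell-1}$ of the identity. By the polar decomposition, these factors are within $d^{-\ell-1}$ of an orthonormal family $(\omega_q^i)$. For $|c|\le2$ it follows that
\begin{equation}\label{eq:orth}
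 \textstyle|\sum_qc_q\Phi_q-\sum_qc_q\,\omega_q^1\otimes\omega_q^2\otimes\omega_q^3|\le1/d .
\end{equation}

\paragraph{The search.} Start with an empty list $\mathcal A$, and repeat the following at most $d^\ell$ times.
\begin{enumerate}[1.,leftmargin=*]
\item Compute a unit minimizer $z$ of the quadratic form $\cE(z)+\sum_{\hat\Phi\in\mathcal A}\ip{z}{\hat\Phi}^2$.
\item Apply Lemma~\ref{lem:round} to $z$. From each triple form a candidate $\hat\Phi=\hat u^1\otimes\dots\otimes\hat u^s$. Here $\hat u^j$ is the top left singular vector of the member of the triple that contains block $j$, flattened with block $j$ against its other blocks.
\item Add to $\mathcal A$ one candidate that has $\cE(\hat\Phi)\le\sqrt\kappa$ and $|\ip{\hat\Phi}{\hat\Phi'}|\le1/2$ for all $\hat\Phi'\in\mathcal A$. If there is none, stop.
\end{enumerate}

\begin{lemma}\label{lem:search}
The members of $\mathcal A$ carry distinct labels $q\in H$, and the member with label $q$ has $\hat u^j$ within $O(\kappa^{1/8})$ of $\pm u_q^j$ for all $j$. W.o.p., the final set $F$ of labels contains every $q$ with $|a_q|\ge\theta$.
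\end{lemma}
\begin{proof}
Let $\hat\Phi$ be accepted, and put $c_q=\ip{\hat\Phi}{\Phi_q}$. By Lemma~\ref{lem:energy}(b) and \eqref{eq:orth}, $\hat\Phi$ is within $O(\kappa^{1/4})$ of $\sum_qc_q\,\omega_q^1\otimes\omega_q^2\otimes\omega_q^3$. A flattening of this sum has norm $\max_q|c_q|$, and a flattening of $\hat\Phi$ has norm $1$. So some $|c_q|\ge1-O(\kappa^{1/4})$, and we take this $q$ as the label. Since $c_q=\prod_j\ip{\hat u^j}{u_q^j}$, the stated accuracy follows. The labels are distinct by step 3, so the search stops after at most $h$ acceptances. As $\kappa^{1/8}=o(\mu)$, any two block vectors with different labels, true or estimated, have inner product at most $\mu$ in absolute value.

Now let $F$ be the current set of labels, and suppose that some $q_0\notin F$ has $|a_{q_0}|\ge\theta$. We show that the search continues. By Lemma~\ref{lem:energy}(a), the form in step 1 is $O(\kappa)$ at $\Phi_{q_0}$, and hence at $z$. Put $c_q=\ip{z}{\Phi_q}$ and $z_0=\sum_{q\in H}c_q\Phi_q$. By Lemma~\ref{lem:energy}(b), $|z-z_0|=\tO(\sqrt\kappa)$, and so $|c|=1+o(1)$.

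The members of $\mathcal A$ have Gram matrix $I+o(1)$, so $\sum_{\hat\Phi\in\mathcal A}\ip{z_0}{\hat\Phi}^2=o(1)$. The member with label $q$ satisfies $\ip{z_0}{\hat\Phi}=(\pm1+o(1))c_q+O(d^{-\ell-1})$. Hence $\sum_{q\in F}c_q^2=o(1)$.

Next expand $\cE(z_0)$. Each cross term contains the inner products in the $s-\ell$ blocks outside the window, whose product is at most $\mu^{s-\ell}$. Thus
\[
 \textstyle\sum_qc_q^2\,\cE(\Phi_q)=\cE(z_0)+O(1/d)=\tO(\kappa).
\]
So $R=\{q\in H\setminus F:\cE(\Phi_q)\le\kappa^{3/4}\}$ has $\sum_{q\in R}c_q^2\ge1/2$. By \eqref{eq:orth} and Lemma~\ref{lem:round}, w.o.p.\ some candidate is within $\tO(\sqrt\kappa)$ of $\pm\Phi_q$ with $q\in R$. This candidate passes both tests in step 3.
\end{proof}

\subsection{Refinement and Proof of Proposition~\ref{prop:round}}

Put $\eta=\theta\kappa d^{(1-\ell)/2}$, which is the error \eqref{eq:oracle} for $m=d$. For $q\in H$ we have $\eta\le|a_q|d^{-1/2}$. Fix an even $J$ with $\hs_J\ne0$ and $P\mu^{J-1}\le\eta$. Write $\mathrm{He}_j=\sqrt{j!}\,h_j$.

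\paragraph{Directions.} For $q\in F$, let $w\in\R^d$ be the corresponding $\hat u^1$ padded with zeros. Then $|w\cdot v_q|\ge1/(2\sqrt s)$, and $|w\cdot v_{q'}|\le\mu$ for every other $q'\in[P]$. The vector
\[
 \Psi_w(x)=\mathrm{He}_{J-1}(w\cdot x)\,x-(J-1)\mathrm{He}_{J-2}(w\cdot x)\,w
\]
is the Hermite tensor of order $J$ contracted with $w^{\otimes(J-1)}$. It is a $d$-test, and
\[
 \E[\sigma(v\cdot x)\Psi_w]=\sqrt{J!}\,\hs_J(w\cdot v)^{J-1}v.
\]
The other neurons contribute $O(P\mu^{J-1})$ to $\E[f\Psi_w]$. So does the centering, because $\E_v|w\cdot v|^{J-1}\le\mu^{J-1}$. The second list of tests therefore yields $a_q(w\cdot v_q)^{J-1}v_q$ with error $O(\eta)$. Let $\hat v_q$ be the normalized estimate. Then $|\hat v_q\mp v_q|=O(\eta/|a_q|)=O(d^{-1/2})$ for one choice of sign, which gives the required list. Only even functions of $v_q$ appear below, so we may assume that $\hat v_q$ is close to $v_q$.

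\paragraph{Weights.} The third list consists of the $1$-tests $h_J(\hat v_q\cdot x)/\hs_J$. In the same way, the answers are $\hat a_q=a_q(\hat v_q\cdot v_q)^J+O(\eta)=a_q+O(\eta)$.

\paragraph{The predictor.} Let $\phi_v(x)=\sum_{j\ge2\ell}\hs_jh_j(v\cdot x)$ and $\bar\phi=\E_v\phi_v$. Then
\[
 \textstyle\ip{\phi_v}{\phi_w}=k(v\cdot w),\quad k(t)=\sum_{j\ge2\ell}\hs_j^2t^j,\qquad\|\phi_v-\phi_w\|\le C|v-w|,\qquad\|\bar\phi\|^2=O(d^{-\ell}).
\]
We have $f=f_0+\sum_qa_q(\phi_{v_q}-\bar\phi)$, where $f_0$ is the projection of $f$ onto polynomials of degree at most $2\ell-2$. Include in the first list the vector of all orthonormal Hermite polynomials of degree at most $2\ell-2$. By \eqref{eq:oracle} this gives $\hat f_0$ with $\|\hat f_0-f_0\|^2=O(\theta^2d^{\ell-2})=O(p\theta^2)$. We output
\[
 \textstyle\hat f=\hat f_0+\sum_{q\in F}\hat a_q(\phi_{\hat v_q}-\bar\phi).
\]
The remaining error has four parts.

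\emph{Learned neurons.} Let $\Xi_q=\hat a_q\phi_{\hat v_q}-a_q\phi_{v_q}$, so that $\|\Xi_q\|=O(\eta)$. Join $(a_q,v_q)$ to $(\hat a_q,\hat v_q)$ by a path $(a_q(t),v_q(t))$, $t\in[0,1]$, that is linear in $a$ and geodesic in $v$. Along it $|\dot a_q|+|a_q||\dot v_q|=O(\eta)$, and $v_q(t)\cdot v_{q'}(t')=\tO(d^{-1/2})$ for $q\ne q'$. At such arguments $|k|+|k'|+|k''|=\tO(d^{1-\ell})$. Hence
\[
 \ip{\Xi_q}{\Xi_{q'}}=\int_0^1\!\!\int_0^1\partial_t\partial_{t'}\big[a_q(t)a_{q'}(t')\,k(v_q(t)\cdot v_{q'}(t'))\big]\,dt\,dt'=\tO(\eta^2d^{1-\ell}).
\]
Since $h\eta^2\le p\theta^2d^{1-\ell}$, $hd^{1-\ell}\le d\kappa^2$ and $\ell\ge2$, we obtain
\[
 \textstyle\|\sum_{q\in F}\Xi_q\|^2\le Ch\eta^2\big(1+\tO(hd^{1-\ell})\big)=O(p\theta^2).
\]

\emph{Neurons in $H\setminus F$.} These have $|a_q|<\theta$, so their squared weights sum to at most $p\theta^2$. The Gram matrix of their $\phi_{v_q}$ has norm at most $C+\tO(hd^{-\ell})=O(1)$. Their squared contribution is $O(p\theta^2)$.

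\emph{Centering of the neurons in $H$.} By Cauchy--Schwarz, the coefficient of $\bar\phi$ has square at most $Ch(h\eta^2+p\theta^2)$. Its squared contribution is $O(p\theta^2)$.

\emph{Neurons outside $H$.} Their sum is an orthogonal projection of $\sum_{q\notin H}a_q\rho_{v_q}$, whose squared norm is $\tO(p\theta^2)$ by \eqref{eq:tail}.

This proves Proposition~\ref{prop:round}.\qed

\section{The Low-Degree Lower Bound}\label{app:lower}

In this section we prove Theorem~\ref{thm:lower}. We may assume $D\ge1$. Let $\cT=\{q:|a_q|\le\theta\}$ and $f_\cT=\sum_{q\in\cT}a_q\rho_{v_q}$. Condition on the learner's randomness and on the revealed directions. Subtracting the revealed neurons from the labels and from the prediction preserves the degree, so we may assume that the target is $f_\cT$. For fixed inputs $X=(x_1,\dots,x_n)$ and test point $x$, the prediction is then $g(Y)$, where $g$ is a polynomial of degree at most $D$ and
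\[
 \textstyle Y=\sum_{q\in\cT}a_q\xi_q+\sqrt\Delta\,Z,\qquad\xi_q=\xi(v_q),\qquad\xi(v)=(\rho_v(x_i))_{i\le n}.
\]

\subsection{Interference Acts as Gaussian Noise}

For a tensor $T$ of order $r$ and a positive semidefinite matrix $\Sigma$, write $|T|_\Sigma^2=\ip{T}{\Sigma^{\otimes r}T}$. This quantity is nondecreasing in $\Sigma$.

\begin{lemma}\label{lem:interference}
Let the $\xi_q$ be any i.i.d.\ bounded centered random vectors, with covariance $K$, and let $Y$ be as above. Let $g$ have degree at most $D$, and put $G(z)=\E g(Y+z)$. Then, with $\tau=p\theta^2/(128D^6)$,
\[
 \E g(Y)^2\ \ge\ \sum_{r=0}^D\frac1{r!}\,\big|\nabla^rG(0)\big|^2_{\tau K+\Delta I}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one variable.} We claim that, for every univariate polynomial $\pi$ of degree at most $D$ and every set $I$ of at most $D$ indices,
\begin{equation}\label{eq:markov}
 \textstyle\sum_{q\in\cT\setminus I}\pi(a_q)^2\ge\tau\,\pi'(0)^2 .
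\end{equation}
Let $m=\max_{[0,\theta]}|\pi|$. Markov's inequality for polynomials gives $|\pi'|\le2D^2m/\theta$ on $[0,\theta]$. So $|\pi|\ge m/2\ge\theta|\pi'(0)|/(4D^2)$ on a subinterval of length $\theta/(4D^2)$. For large $d$ we have $4D^2\le d^{1/10}$, so this interval contains at least $p/(4D^2)-D\ge p/(8D^2)$ weights with index outside $I$. This proves \eqref{eq:markov}.

\emph{Step 2: the case $\Delta=0$.} Let $\mathsf M(t)=\E e^{\xi\cdot t}$, regarded as a formal power series. Power series in the gradient $\partial$ act on polynomials. The operator $e^{w\cdot\partial}$ is translation by $w$, and $\mathsf M(a\partial)$ is invertible because its constant term is $1$. Since $G=\prod_q\mathsf M(a_q\partial)g$, for every $S\subset\cT$ we have
\begin{equation}\label{eq:cond}
 \E[g(Y)\mid\xi_q,\,q\in S]=\prod_{q\in S}\frac{e^{a_q\xi_q\cdot\partial}}{\mathsf M(a_q\partial)}\,G(0).
\end{equation}
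By inclusion--exclusion, the Hoeffding component of $g(Y)$ indexed by $\{q_1,\dots,q_r\}$ equals $F_r(a_{q_1},\dots,a_{q_r};\xi_{q_1},\dots,\xi_{q_r})$, where
\[
 F_r(t_1,\dots,t_r;\zeta_1,\dots,\zeta_r)=\prod_{j=1}^r\Big(\frac{e^{t_j\zeta_j\cdot\partial}}{\mathsf M(t_j\partial)}-1\Big)G(0).
\]
The function $F_r$ does not depend on the indices. It is a polynomial of degree at most $D$ in $t$, because each power of a $t_j$ comes with one derivative. Since $\E\xi=0$, its coefficient of $t_1\cdots t_r$ is $\nabla^rG(0)[\zeta_1,\dots,\zeta_r]$.

Let $\zeta_1,\dots,\zeta_r$ be independent copies of $\xi$. The Hoeffding components are orthogonal, so
\[
 \E g(Y)^2=\sum_{r\le D}\frac1{r!}\,\E\sum_{q_1,\dots,q_r\text{ distinct}}F_r(a_{q_1},\dots,a_{q_r};\zeta)^2 .
\]
Apply \eqref{eq:markov} to the sum over $q_r$, with $I=\{q_1,\dots,q_{r-1}\}$, then to the sum over $q_{r-1}$, and so on. The inner sum is at least $\tau^r(\nabla^rG(0)[\zeta_1,\dots,\zeta_r])^2$, whose expectation is $|\nabla^rG(0)|^2_{\tau K}$.

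\emph{Step 3: general $\Delta$.} The Hermite expansion in $Z$ gives $\E_Zg(Y)^2=\sum_j\frac{\Delta^j}{j!}|\E_Z\nabla^jg(Y)|^2$. Each entry of $\E_Z\nabla^jg(Y)$ is a polynomial in $\sum_qa_q\xi_q$. Applying Step 2 to each entry gives
\[
 \E g(Y)^2\ge\sum_{i,j}\frac1{i!\,j!}\big\langle\nabla^{i+j}G(0),\big((\tau K)^{\otimes i}\otimes(\Delta I)^{\otimes j}\big)\nabla^{i+j}G(0)\big\rangle .
\]
The derivative tensors are symmetric, so the binomial theorem finishes the proof.
\end{proof}

Identity \eqref{eq:cond} also holds for $\Delta>0$, since averaging over $Z$ commutes with translations.

\subsection{Whitening}

Expand $\rho_v(x)$ in spherical harmonics of $v$. By Assumption~\ref{ass}, only degree $1$ and positive even degrees occur. Let $\psi_v(x)$ be the part of degree at least $2\ell$. By (F4),
\begin{equation}\label{eq:energyhi}
 \textstyle H_d:=\E_{v,x}\psi_v(x)^2\to\sum_{j\ge2\ell}\hs_j^2>0 .
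\end{equation}
Let $\cY(v)$ be the vector of orthonormal harmonics of degrees $1,\dots,2\ell-2$. It has $O(d^{2\ell-2})$ entries. For a matrix $A$ depending only on $X$,
\[
 \xi(v)=A\,\cY(v)+(\psi_v(x_i))_{i\le n},\qquad K=AA^\top+K_+,\qquad (K_+)_{ii'}=\E_v\psi_v(x_i)\psi_v(x_{i'}).
\]
Fix an even $J\ge2\ell$ with $\hs_J\ne0$ and $d^{J/2}\ge nd$. The matrix $K_+$ dominates its degree-$J$ part, whose entries are $\lambda_J(|x_i|)\lambda_J(|x_{i'}|)Q_J\big(\frac{x_i\cdot x_{i'}}{|x_i||x_{i'}|}\big)$. W.o.p., the diagonal entries of that part are $\hs_J^2+o(1)$, and by \eqref{eq:gegen} the others are $\tO(d^{-J/2})$. Hence, w.o.p.,
\begin{equation}\label{eq:K}
 K_+\succeq c_0I,\qquad c_0=\hs_J^2/2 .
\end{equation}

Put $\nu=\Delta+c_0\tau$ and $\lambda=\theta/\sqrt\nu$, and define
\[
 L=\big[\sqrt\tau A,\ \sqrt\nu I\big],\qquad w(v)=\big(\theta\,\cY(v)/\sqrt\tau,\ (\lambda\psi_v(x_i))_{i\le n}\big),\qquad\tilde G(u)=G(Lu).
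\]
Then $Lw(v)=\theta\xi(v)$. On the event \eqref{eq:K} we have $LL^\top\preceq\tau K+\Delta I$, and Lemma~\ref{lem:interference} gives
\begin{equation}\label{eq:fock}
 |\nabla^r\tilde G(0)|^2\le r!\,\E g(Y)^2\le D^r\,\E g(Y)^2\qquad(r\le D).
\end{equation}
By \eqref{eq:cond} with $S=\{q\}$,
\begin{equation}\label{eq:symbol}
 \E[g(Y)\psi_{v_q}(x)]=\mathsf R\big(\tfrac{a_q}\theta\partial\big)\tilde G(0),\qquad\mathsf R(u)=\frac{\E_v[\psi_v(x)e^{w(v)\cdot u}]}{\E_v\,e^{w(v)\cdot u}} .
\end{equation}
In \eqref{eq:fock}--\eqref{eq:corr}, $X$ and $x$ are held fixed.

For a power series $\mathsf F(u)=\sum_r\ip{\mathsf F_r}{u^{\otimes r}}$ with symmetric tensors $\mathsf F_r$, define
\[
 \|\mathsf F\|_*=\sum_{r\le D}D^{r/2}|\mathsf F_r| .
\]
Symmetrization does not increase the Euclidean norm, so $\|\cdot\|_*$ is submultiplicative. The series $\mathsf R$ has no constant term, and $|a_q|\le\theta$. So \eqref{eq:fock} and \eqref{eq:symbol} give
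\begin{equation}\label{eq:corr}
 |\E[g(Y)\psi_{v_q}(x)]|\le\frac{|a_q|}\theta\,\|\mathsf R\|_*\,\big(\E g(Y)^2\big)^{1/2}.
\end{equation}

\subsection{Bounding the Generating Function}

\begin{lemma}\label{lem:series}
There is an event $\Omega$ of probability $1-o(1)$, depending only on $X$, such that \eqref{eq:K} holds on $\Omega$ and $\E_{X,x}[1_\Omega\|\mathsf R\|_*^2]=o(d^{-\ell})$.
\end{lemma}
\begin{proof}
Write $u=(u_0,t_1,\dots,t_n)$ according to the two parts of $w(v)$. We normalize each sample separately by setting
\[
 \Lambda_v(u)=e^{\theta\cY(v)\cdot u_0/\sqrt\tau}\prod_{i=1}^n\frac{e^{\lambda\psi_v(x_i)t_i}}{\E_{v'}e^{\lambda\psi_{v'}(x_i)t_i}},\qquad\mathsf N=\E_v[\psi_v(x)\Lambda_v],\qquad\mathsf D=\E_v\Lambda_v .
\]
The normalizing factors do not depend on $v$, so $\mathsf R=\mathsf N/\mathsf D$.

\emph{Step 1: one sample.} Define $A_j$ and $c_j$ by
\[
 \frac{e^{\psi_v(x)t}}{\E_{v'}e^{\psi_{v'}(x)t}}=1+\sum_{j\ge1}A_j(v,x)t^j,\qquad c_j(v\cdot v')=\E_x[A_j(v,x)A_j(v',x)].
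\]
Then $A_1=\psi_v(x)$. Each $A_j$ depends only on $|x|$ and $v\cdot x$, is even in $v$, and has mean zero in $v$. By (F4), $c_j$ is a nonnegative combination of the $Q_i$ with $i\ge2$, of total mass $\E A_j^2$. For $j=1$ only $i\ge2\ell$ occur.

We next bound $\E A_j^2$ for $j\le D$. The Lipschitz property gives $\|\rho_v(x)\|_{L^r(v)}\le C\sqrt r\,|x|/\sqrt d$. Applying (F1) to the part of degree at most $2\ell-2$, we get $\|\psi_v(x)\|_{L^{2D}(v)}\le B:=CD^\ell|x|/\sqrt d$. So the $j$-th coefficient of $e^{\psi t}$ has $L^2(v)$ norm at most $B^j$, and the $j$-th coefficient of $1/\E e^{\psi t}$ is at most $(2B)^j$ in absolute value. Hence $\|A_j\|_{L^2(v)}\le2(2B)^j$. Since $\E(|x|^2/d)^j\le3^j$ for $j\le d$, we obtain $\E A_j^2\le(CD^{2\ell})^j$.

For independent uniform $v,v'$, put
\[
 \Gamma=\big(1+d(v\cdot v')^2\big)^\ell+d^{1-\ell}\,|\cY(v)\cdot\cY(v')|\ \ge1 .
\]
For fixed $v'$, both terms are absolute values of polynomials in $v$ of degree at most $2\ell$ and $L^2$ norm $O(1)$. So $\|\Gamma\|_{L^r}\le Cr^\ell$ by (F1). By \eqref{eq:gegen},
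\begin{equation}\label{eq:cj}
 |c_1|\le Cd^{-\ell}\,\Gamma,\qquad|c_j|\le(CD^{2\ell})^jd^{-1}\Gamma\quad(2\le j\le D).
\end{equation}

\emph{Step 2: all samples.} Let $\mathsf F$ have monomial coefficients $\mathsf F_{\mathbf m}$, with multi-index $\mathbf m=(\mathbf m_0,m_1,\dots,m_n)$. Since $m_1!\cdots m_n!\le r!$ when $|\mathbf m|=r$,
\[
 |\mathsf F_r|^2=\sum_{|\mathbf m|=r}\frac{\mathbf m!}{r!}\,\mathsf F_{\mathbf m}^2\le\sum_{|\mathbf m|=r}\mathbf m_0!\,\mathsf F_{\mathbf m}^2 .
\]
Apply this to $\mathsf D$ and $\mathsf N$, and write each square with two independent copies $v,v'$. By independence of $x,x_1,\dots,x_n$,
\begin{equation}\label{eq:ND}
 \E_X|\mathsf D_r|^2\le\E_{v,v'}W_r,\qquad\E_{X,x}|\mathsf N_r|^2\le\E_{v,v'}[c_1W_r],
\end{equation}
where $W_r$ is the coefficient of $z^r$ in
\[
 \exp\Big(z\,\frac{\theta^2}\tau\,\cY(v)\cdot\cY(v')\Big)\Big(1+\sum_{j\ge1}z^j\lambda^{2j}c_j\Big)^n .
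\]
The coefficients of this series are bounded in absolute value by those of
\begin{equation}\label{eq:major}
 \exp\Big(z\,\frac{\theta^2}\tau\,|\cY(v)\cdot\cY(v')|+n\sum_{j\ge1}z^j\lambda^{2j}|c_j|\Big).
\end{equation}

Put $N=p+\Delta/\theta^2$. Then $\theta^2/\tau\le CD^6/p$ and $\lambda^2\le CD^6/N$. The hypotheses $N\ge p\ge d^{\ell-1+\eps}$ and $n\le d^{\ell-\eps}N$ give
\[
 \frac{d^{\ell-1}}p\le d^{-\eps},\qquad\frac n{d^\ell N}\le d^{-\eps},\qquad\frac n{dN^j}\le d^{-\eps j}\quad(j\ge2).
\]
With \eqref{eq:cj}, it follows that for $j\le D$ the coefficient of $z^j$ in the exponent of \eqref{eq:major} is at most $\Upsilon^j$, where $\Upsilon=CD^{2\ell+6}d^{-\eps}\Gamma$. The series $e^y$ is dominated coefficientwise by $1/(1-y)$. Substituting $y=z\Upsilon/(1-z\Upsilon)$ gives $|W_r|\le(2\Upsilon)^r$ for $r\le D$. Therefore
\[
 \|W_r\|_{L^2}\le\delta^r,\qquad\delta:=CD^{3\ell+6}d^{-\eps}.
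\]
The bound $D\le d^{\eps/(30\ell)}$ implies $D\delta=o(1)$.

\emph{Step 3: conclusion.} We have $\mathsf D_0=1$, $\mathsf N_0=0$ and $\|c_1\|_{L^2}\le Cd^{-\ell}$. By \eqref{eq:ND} and the Cauchy--Schwarz and Minkowski inequalities,
\[
 \E\|\mathsf D-1\|_*^2=O(D\delta),\qquad\E\|\mathsf N\|_*^2=O(d^{-\ell}D\delta).
\]
Let $\Omega$ be the event that \eqref{eq:K} holds and $\|\mathsf D-1\|_*\le1/2$. It depends only on $X$ and has probability $1-o(1)$. On $\Omega$, the geometric series gives $\|\mathsf R\|_*\le2\|\mathsf N\|_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Expectations and $L^2$ norms are now taken over $X$, $x$, $Z$ and the weak directions. Let $\mathcal R=\|g-f_\cT\|^2$ be the expected loss, which we may assume finite. Let $f_+=\sum_{q\in\cT}a_q\psi_{v_q}(x)$. The neurons are independent and centered, and $\Omega$ depends only on $X$. Hence
\[
 \|f_+\|^2=H_dL_\theta,\qquad\E[1_\Omega f_\cT f_+]=\mathbb P(\Omega)H_dL_\theta,\qquad\|g\|\le\sqrt{\mathcal R}+C\sqrt{L_\theta}.
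\]
By \eqref{eq:corr}, Cauchy--Schwarz, Lemma~\ref{lem:series} and the hypothesis $L_\theta\le d^\ell\theta^2$,
\[
 |\E[1_\Omega\,g\,f_+]|\le\frac{L_\theta}\theta\,o(d^{-\ell/2})\,\|g\|=o\big(\sqrt{L_\theta}\big)\|g\| .
\]
Consequently,
\[
 \sqrt{\mathcal R}\sqrt{H_dL_\theta}\ \ge\ \E[1_\Omega(f_\cT-g)f_+]\ \ge\ (1-o(1))H_dL_\theta-o\big(\sqrt{L_\theta}\big)\big(\sqrt{\mathcal R}+C\sqrt{L_\theta}\big).
\]
Rearranging gives $\mathcal R\ge(H_d-o(1))L_\theta$, uniformly over the learner. Together with \eqref{eq:energyhi}, this proves the theorem.\qed

\section{Scaling Law Derivations}\label{app:scaling}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
The function $\gamma\mapsto\lceil\gamma\rceil+b\gamma$ is strictly increasing, and $1<\gamma_*\le\alpha/2<\alpha-1$. For a non-integer $\gamma\in(1,\alpha-1)$, put $\ell=\lceil\gamma\rceil$ and $\theta=d^{-\beta\gamma}$. Then
\[
 \textstyle\sum_q\min(a_q^2,\theta^2)\asymp L_\theta\asymp d^\gamma\theta^2=d^{-(2\beta-1)\gamma},\qquad d^\gamma+\Delta/\theta^2\asymp d^{b\gamma}.
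\]

(a) Take $\gamma$ slightly smaller than $\gamma_*$, so that $\ell+b\gamma<\alpha$. Theorem~\ref{thm:upper} applies with $p=Cd^\gamma$ and $\eps$ small enough. It recovers the directions with $q\le d^\gamma$ and gives loss $\tO(d^{-(2\beta-1)\gamma})$.

(b) Take $\gamma$ slightly larger than $\gamma_*$, so that $\ell+b\gamma>\alpha$. Consecutive weights in $[0,\theta]$ differ by at most $\beta\theta d^{-\gamma}$, and the largest is within this distance of $\theta$. The smallest is $P^{-\beta}\le\theta d^{-1/2}$. So the weights are $(cd^\gamma,\theta)$-spread for a constant $c>0$. Theorem~\ref{thm:lower} applies with $\eps$ small enough, and the revealed directions include all $q\le d^{\gamma_*}$. The expected loss is $\Omega(d^{-(2\beta-1)\gamma})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Condition on the weights, which lie in $[-1,1]$ w.o.p. If $\alpha>\gamma+\ell$, apply Theorem~\ref{thm:upper} with $p=P$, $\theta=P^{-1/2}d^{-\eps}$ and $\eps$ small enough. The loss is $\tO(d^{-2\eps})$.

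If $\alpha<\gamma+\ell$, fix $R>0$ and take $\theta=RP^{-1/2}$. The empirical distribution function of the $\sqrt Pa_q$ is w.o.p.\ within $\tO(P^{-1/2})$ of the Gaussian one. So the weights are $(c_RP,\theta)$-spread for some $c_R>0$, and $L_\theta\to\E[Z_1^2;|Z_1|\le R]$. Apply Theorem~\ref{thm:lower} with an $\eps$ that does not depend on $R$, and then let $R\to\infty$.
\end{proof}

For comparison, we record the standard bound for an estimator with no limit on running time.

\begin{proposition}\label{prop:ls}
Suppose that the weights are known and $\sum_qa_q^2=O(1)$. For every integer $1\le p\le\min(n,P)$, some estimator has loss $\tO(\sum_{q>p}a_q^2+pd/n)$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Let $\mathcal G$ consist of the functions $\sum_{q\le p}a_q\rho_{w_q}$ with each $w_q$ in an $n^{-2}$-net of the sphere. Then $\log|\mathcal G|=\tO(pd)$. By \eqref{eq:tail}, some member has squared distance $\tO(\sum_{q>p}a_q^2+1/n)$ from $f$.

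Clip the labels and the members of $\mathcal G$ at $B=\log^2d$, and let $m$ be the regression function of the clipped labels. For fixed $x$, concentration on the sphere shows that $f(x)$ is sub-Gaussian in the directions, with variance proxy $O(|x|^2/d)$. Hence $\|m-f\|=d^{-\omega(1)}$ w.o.p. Clipping moves each member of $\mathcal G$ closer to $m$. By Bernstein's inequality and a union bound, with probability $1-1/d$ the least squares fit $\hat g$ satisfies
\[
 \|\hat g-m\|^2\le C\min_{g\in\mathcal G}\|g-m\|^2+CB^2\log(d|\mathcal G|)/n .\qedhere
\]
\end{proof}

For $a_q=q^{-\beta}$, the choice $p\asymp(n/d)^{1/(2\beta)}$ gives loss $\tO\big((n/d)^{-(2\beta-1)/(2\beta)}\big)$. For Gaussian weights, the choice $p=P$ gives loss $\tO(Pd/n)$.

\end{document}
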